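\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}}
\newcommand{\SA}{\mathcal{A}}
\newcommand{\SD}{\mathcal{D}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Security Games with Player-specific Values:\\
{\LARGE Which networks of two-party targets guarantee a unique equilibrium?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Lui proved a uniqueness theorem for the pure Nash equilibrium (NE) of a
game in which one attacker and one defender divide their budgets among targets
that they value identically. We allow any number of players, each with his own
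values, a budget and a positive linear cost. Every target is contested by two
players, so the targets are the edges of a multigraph. For both breaching models
of Xu and Lui, we determine exactly which networks and values guarantee a unique
NE for all admissible efficiency functions, costs and budgets. The answer is given
by the gain of each cycle, which is the product of the value ratios along it.
In the proportion-form model with twice continuously differentiable concave
efficiencies, the guarantee holds if and only if every cycle of length two has gain
at most $9$ and every longer cycle has gain $1$. If the efficiencies stay concave
when raised to a power $1/a>1$, we obtain the exact threshold for every cycle length
in closed form. In the product-form model with differentiable, strictly concave
efficiencies, and with no player who both attacks and defends, the guarantee holds
if and only if every cycle of length divisible by four has gain $1$.
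\end{abstract}

\section{{\bf Introduction}}

\IEEEPARstart{A}{} game model of network security gives a definite prediction when its
equilibrium is unique. Xu and Lui \cite{xului} studied an attacker and a defender who
spread limited resources over many targets, such as banks, apps or servers. They
modeled the probability of a breach in two ways, by a product and by a proportion of
the two players' efficiencies. Their main theorem \cite[Theorem 2]{xului} states that
the NE is unique in both models, with strictly concave efficiencies in the first.

That theorem relies on the attacker's revenue from a breach being equal to the defender's
loss. The game is then strategically zero-sum, and the cross derivatives cancel in
Rosen's test \cite{rosen}. Common values play the same role in the uniqueness
theorem of Xu, Zenou and Zhou \cite{xzz} for conflict networks with many players.
In practice the two sides seldom agree on what a target is worth. Stolen records may
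sell for little and cost their owner a great deal. Moreover, a criminal group usually
attacks several firms, and a firm faces several groups.

We therefore ask two questions.
\emph{1) How far may the players' values differ before uniqueness is lost?
2) How does the answer depend on who fights whom?}
We answer both exactly when each target is contested by two players and costs are
positive and linear. We fix the network and the values, and require uniqueness for all
costs, all budgets and all efficiencies in a given class. The answers involve only the
\emph{gains} of the cycles of the network. Common values correspond to all gains being $1$.
Our contributions are the following.

\begin{itemize}
\item[-] For the proportion-form model with $C^2$ concave efficiencies, the exact
condition is gain at most $9$ on cycles of length two and gain $1$ on longer cycles.
With two players, the ratio of their values may thus vary across targets by a factor of $9$.
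This constant is best possible even if, as in \cite{xului}, each player uses one
efficiency function on all targets, provided that the number of targets is unrestricted.

\item[-] For proportion-form efficiencies $f$ such that $f^{1/a}$ is concave, which
include the Tullock functions $bx^a$, we find the exact threshold $\kappa_\ell(a)$ for
every cycle length $\ell$ and every $0<a\le1$.

\item[-] For the product-form model with differentiable, strictly concave efficiencies,
the exact condition restricts only the cycles that pass a parity test. When attackers and
defenders are separate groups, these are the cycles of length $4,8,12,\dots$.
\end{itemize}

Section \ref{sec:model} gives the model, the main theorem and the common tools.
Sections \ref{sec:product} and \ref{sec:proportion} treat the two breaching models.
Section \ref{sec:related} compares the results with earlier work, and
Section \ref{sec:conclusion} closes the paper.

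\section{{\bf Game Model and Basic Properties}}
\label{sec:model}

\subsection{Models}

Let $V$ be a finite set of players and $E$ a finite set of targets. Each target has
one attacker and one defender, who are different players. We regard it as an edge
between them and call the resulting multigraph $\Gamma$ the \emph{network}. Two players
may share many targets, and a player may attack some targets and defend others.
Let $E_k\neq\emptyset$ be the set of targets of player $k$.

Player $k$ has a value $w_{ke}>0$ for each $e\in E_k$, a unit cost $c_k>0$ and a
budget $0<R_k<\infty$. He chooses amounts $x_{ke}\ge0$ with
$X_k:=\sum_{e\in E_k}x_{ke}\le R_k$ and receives
\begin{equation}
U_k=\sum\nolimits_{e\in E_k}w_{ke}\,p_{ke}-c_kX_k .
\end{equation}
Here $p_{ke}$ is the probability that $k$ prevails on $e$. It is the breaching
probability if $k$ is the attacker and its complement if $k$ is the defender.
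A NE always means a Nash equilibrium in pure strategies.

Player $k$ has an efficiency function $f_{ke}$ on $e$. It is defined on $[0,\infty)$,
continuous and strictly increasing, with $f_{ke}(0)=0$. Let $k$ be the attacker and $l$
the defender of $e$.
\begin{itemize}
\item \textit{Product-form model:} $p_{ke}=f_{ke}(x_{ke})\,(1-f_{le}(x_{le}))$.
Efficiencies are taken from the class $\CS$ of those that are differentiable and strictly
concave, with values in $[0,1)$.

\item \textit{Proportion-form model:}
$p_{ke}=f_{ke}(x_{ke})/(f_{ke}(x_{ke})+f_{le}(x_{le}))$, with $p_{ke}=1/2$ if both
amounts are zero. For $0<a\le1$, let $\CF_a$ be the class of efficiencies $f$ that are
$C^2$ on $(0,\infty)$ and for which $f^{1/a}$ is concave. The largest class, $\CF_1$,
consists of all concave efficiencies that are $C^2$ on $(0,\infty)$.
\end{itemize}
Up to an additive constant in the defender's utility, the game of \cite{xului} with positive
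costs is the case $V=\{\SA,\SD\}$, $w_{\SA e}=w_{\SD e}$, $f_{\SA e}=f$ and $f_{\SD e}=g$.

\begin{definition}
The pair $(\Gamma,w)$ \emph{guarantees uniqueness} for a class of efficiencies if the game
has exactly one NE for all choices of the $f_{ke}$ in that class, all positive costs and
all budgets.
\end{definition}

\begin{definition}
A \emph{cycle} of length $\ell\ge2$ is a sequence $C=(k_1,e_1,\dots,k_\ell,e_\ell)$
of distinct players and distinct targets in which $e_i$ joins $k_i$ and $k_{i+1}$, with
indices modulo $\ell$. Its \emph{gain} is
\[
\gamma(C)=\prod_{i=1}^{\ell}\frac{w_{k_ie_i}}{w_{k_{i+1}e_i}} .
\]
Step $i$ of $C$ is \emph{defensive} if $k_i$ is the defender of $e_i$.
\end{definition}

The reverse of a cycle is again a cycle, and it has the reciprocal gain.
We now define the thresholds. For $a=1$, put
\[
\kappa_2(1)=9,\qquad \kappa_\ell(1)=1\quad(\ell\ge3).
\]
For $0<a<1$, put $q=\frac{1-a}{1+a}$ and
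\begin{equation}
H(s)=\begin{cases}\dfrac{s\,((1+a)s+a)}{as+a-1}, & s>\frac{1-a}{a},\\[2mm]
+\infty, & \text{otherwise},\end{cases}
\qquad\quad
\kappa_\ell(a)=\min_{j=1,\dots,\lfloor \ell/2\rfloor}H\big(q^{\,1-2j/\ell}\big)^{\ell}.
\label{eq:kappa}
\end{equation}

The following classical result takes the place of Rosen's uniqueness test. Its
hypothesis says that the Jacobian is a P-matrix at every point.

\begin{theorem}\cite{gn,mr} \textit{(Gale and Nikaido)}
Let $Z:\R^n\to\R^n$ be continuously differentiable. Suppose that for every $z$ and
every $\theta\ne0$ there is an index $k$ with $\theta_k\,(DZ(z)\theta)_k>0$. Then for
all $z\ne z'$ there is an index $k$ with $(z_k-z'_k)(Z_k(z)-Z_k(z'))>0$.
\label{thm:gn}
\end{theorem}

Our main result is the following.

\begin{theorem}
In both models a NE exists. Moreover:
\begin{itemize}
\item[i)] In the product-form model, $(\Gamma,w)$ guarantees uniqueness for $\CS$ if and
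only if $\gamma(C)\le1$ for every cycle $C$ with an even number of defensive steps.
\item[ii)] In the proportion-form model with $0<a\le1$, $(\Gamma,w)$ guarantees
uniqueness for $\CF_a$ if and only if $\gamma(C)\le\kappa_\ell(a)$ for every $\ell\ge2$
and every cycle $C$ of length $\ell$.
\end{itemize}
If the condition fails, two distinct NEs occur for suitable costs, budgets and
efficiencies of the form $\tanh(b_{ke}x)$ in i), and of the form $b_{ke}x^a$ in ii).
\label{thm:main}
\end{theorem}

Proofs are collected in the supplement.

\smallskip
\noindent\textbf{Remark 1:} Zero costs are permitted in \cite{xului}, but they can destroy
uniqueness even with common values. Take one proportion-form target of value $1$,
both efficiencies equal to the identity, $c_\SA=0$, $c_\SD=1$ and $R_\SA=2$.
Every pair $(x,0)$ with $1\le x\le2$ is then a NE. This is why we assume $c_k>0$.

\subsection{Prices and Cycles}

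As in \cite{xului}, we attach a shadow price to each budget. Given prices
$\alpha\in(0,\infty)^V$, call the two allocations on a target $e$ \emph{balanced at $\alpha$}
if, for each of its two players $k$, the amount $x_{ke}$ maximizes
$w_{ke}p_{ke}-\alpha_kx_{ke}$ over $[0,\infty)$ against the opponent's amount.
A profile $\bx$ is balanced if it is balanced on every target. This notion does not
involve costs or budgets.

\begin{lemma}
i) A profile $\bx$ is a NE if and only if it is balanced at some $\alpha$ with
\begin{equation}
\alpha_k\ge c_k,\qquad X_k\le R_k,\qquad(\alpha_k-c_k)(R_k-X_k)=0\qquad\forall k.
\label{eq:slack}
\end{equation}
ii) Any two NEs $\bx,\bx'$ with such prices $\alpha,\alpha'$ satisfy
\begin{equation}
(\alpha_k-\alpha'_k)(X_k-X'_k)\ge0\qquad\forall k.
\label{eq:two}
\end{equation}
iii) Conversely, let $\bx,\bx'$ be balanced at $\alpha,\alpha'$ and satisfy
\eqref{eq:two}, with $X_k>0$ whenever $\alpha_k\ne\alpha_k'$. Then there are positive
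costs and budgets for which both are NEs.
\label{lem:price}
\end{lemma}

Thus a second NE requires that no player spends more in total where his price is lower.
On a single target this cannot happen unless the allocations stay the same.

\begin{lemma}
Let $\bx,\bx'$ be balanced at $\alpha,\alpha'$, and put
\begin{equation}
d_{ke}=(\alpha_k-\alpha'_k)(x'_{ke}-x_{ke})/w_{ke}.
\label{eq:dfinite}
\end{equation}
If $\bx$ and $\bx'$ differ on a target $e$ with players $k,l$, then $d_{ke}+d_{le}>0$.
In particular, at most one profile is balanced at given prices.
\label{lem:mono}
\end{lemma}

We also use a differential version of \eqref{eq:dfinite}. Let $\theta\in\R^V$, and let
$\bx(\tau)$ be a differentiable family of profiles that are balanced at the prices
$\alpha_k\exp(-\tau\theta_k)$. A dot denotes the derivative at $\tau=0$. The
\emph{responses} in the direction $\theta$ are
\begin{equation}
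\delta_{ke}=\alpha_k\theta_k\,\dot x_{ke}/w_{ke},\qquad\text{so that}\qquad
\sum\nolimits_{e\in E_k}w_{ke}\delta_{ke}=\alpha_k\theta_k\dot X_k .
\label{eq:resp}
\end{equation}

The next lemma reduces the network to one cycle. It is a form of the standard
duality between node potentials and flow-generating cycles in generalized flows \cite{amo}.

\begin{lemma}
i) Let real numbers $d_{ke}$, not all zero, satisfy $\sum_{e\in E_k}w_{ke}d_{ke}\le0$ for
every $k$. Suppose that on each target $e$, with players $k,l$, either
$d_{ke}=d_{le}=0$ or $d_{ke}+d_{le}>0$. Then some cycle $C$ satisfies
\begin{equation}
d_{k_ie_i}<0<d_{k_{i+1}e_i}\quad\forall i,\qquad\qquad
\prod_{i=1}^{\ell}\frac{d_{k_{i+1}e_i}}{-d_{k_ie_i}}\le\gamma(C).
\label{eq:cycle}
\end{equation}
ii) Let $C$ be a cycle, and let $r_1,\dots,r_\ell>0$ satisfy $\prod_ir_i<\gamma(C)$.
Then there are $\mu_1,\dots,\mu_\ell>0$ with
\begin{equation}
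w_{k_{i+1}e_i}\,r_i\mu_i<w_{k_{i+1}e_{i+1}}\,\mu_{i+1}\qquad\forall i.
\label{eq:mu}
\end{equation}
\label{lem:cycle}
\end{lemma}

\section{{\bf Nash Equilibrium for Product-form Model}}
\label{sec:product}

In this model more defence discourages the attacker, while more attack encourages the
defender. This asymmetry is the source of the parity in Theorem \ref{thm:main}.

\begin{lemma}
In the product-form model, let $d$ be given by \eqref{eq:dfinite}, let $e$ have players
$k,l$, and suppose that $d_{ke}<0$. Then $(\alpha_k-\alpha'_k)(\alpha_l-\alpha'_l)$ is positive
if $k$ is the attacker of $e$, and negative if $k$ is its defender.
\label{lem:sign}
\end{lemma}

For the converse we need targets on which the two responses almost cancel.

\begin{lemma}
Fix $\theta$ and a product-form target $e$ with attacker $k$ and defender $l$. For every small
$\nu>0$ there are efficiencies $\tanh(b_{ke}x)$ and $\tanh(b_{le}x)$, and a differentiable
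family of positive allocations on $e$, balanced at the prices
$\exp(-\tau\theta_k),\exp(-\tau\theta_l)$ for $\tau$ near $0$, such that
\[
\delta_{ke}=-\nu\theta_k\theta_l+O(\nu^2),\qquad
\delta_{le}=\nu\theta_k\theta_l+O(\nu^2).
\]
\label{lem:tanh}
\end{lemma}

\begin{corollary}
Suppose that no player both attacks and defends. Then $(\Gamma,w)$ guarantees uniqueness
for $\CS$ if and only if every cycle of length divisible by four has gain $1$.
\label{cor:product}
\end{corollary}

\noindent\textbf{Example 1:} With a single defender and any number of attackers, or the other way
round, all cycles have length two. The NE is then unique for all values. The same holds
for three attackers and three defenders who alternate around a ring. In contrast, if two
attackers each fight both of two defenders, any gain other than $1$ on a cycle of length
four permits multiple NEs.

\section{{\bf Nash Equilibrium for Proportion-form Model}}
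\label{sec:proportion}

\subsection{Responses to Prices}

Throughout this section all efficiencies lie in $\CF_a$. The model is symmetric in the two
players of a target, so $k$ and $l$ may denote them in either order. Write
\[
\sigma=p_{ke}p_{le},\qquad m=1-2p_{ke},\qquad
A_k=1-\frac{f_{ke}f_{ke}''}{(f'_{ke})^2},\qquad
A_l=1-\frac{f_{le}f_{le}''}{(f'_{le})^2},
\]
where each function is evaluated at its owner's allocation. At positive allocations
$|m|<1$, and the concavity of $f^{1/a}$ says exactly that $A_k,A_l\ge1/a$.

\begin{lemma}
For every $\alpha\in(0,\infty)^V$ there is exactly one balanced profile. It is
continuously differentiable in $\alpha$, and on each target it is the unique positive solution of
\begin{equation}
\alpha_k\frac{f_{ke}(x_{ke})}{f'_{ke}(x_{ke})}=w_{ke}\sigma,\qquad
\alpha_l\frac{f_{le}(x_{le})}{f'_{le}(x_{le})}=w_{le}\sigma .
\label{eq:foc}
\end{equation}
With $\Delta=(A_k-m)(A_l+m)+m^2>0$, its responses are
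\begin{equation}
\delta_{ke}=\frac{\sigma\theta_k}{\Delta}\big(A_l\theta_k+m(\theta_k-\theta_l)\big),\qquad
\delta_{le}=\frac{\sigma\theta_l}{\Delta}\big(A_k\theta_l+m(\theta_k-\theta_l)\big).
\label{eq:delta}
\end{equation}
Moreover, $\delta_{ke}+\delta_{le}>0$ unless $\theta_k=\theta_l=0$.
\label{lem:local}
\end{lemma}

A negative response of one player is therefore outweighed by a positive response of his
opponent. The key estimate says by how much. Define
\[
T_a=\{t\in\R: a|t-1|>1\},\qquad
\Phi(t)=\frac{t\,(t-a|t-1|)}{a|t-1|-1}\quad(t\in T_a).
\]
Every $t\in T_a$ satisfies $t<0$ or $t>2$, and $\Phi(t)>0$.

\begin{lemma}
If $\delta_{ke}<0$, then $t=\theta_l/\theta_k$ belongs to $T_a$ and
$\delta_{le}/(-\delta_{ke})>\Phi(t)$.
\label{lem:ratio}
\end{lemma}

The ratios $t$ along a cycle have product $1$. This leads to an optimization problem whose
value is the threshold.

\begin{lemma}
For $0<a\le1$ and $\ell\ge2$, with $\inf\emptyset=+\infty$,
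\[
\inf\Big\{\prod\nolimits_{i=1}^\ell\Phi(t_i)\;:\;t_1,\dots,t_\ell\in T_a,\;
\prod\nolimits_{i=1}^\ell t_i=1\Big\}=\kappa_\ell(a).
\]
\label{lem:kappa}
\end{lemma}

\subsection{Properties of the Thresholds}

For two players $\SA,\SD$, define the \emph{spread} of the values as
$\max_e(w_{\SA e}/w_{\SD e})\big/\min_e(w_{\SA e}/w_{\SD e})$.

\begin{corollary}
\begin{itemize}
\item[i)] If $a\le1/2$, every pair $(\Gamma,w)$ guarantees uniqueness for $\CF_a$.
\item[ii)] If $1/2<a\le1$ and there are two players, $(\Gamma,w)$ guarantees uniqueness for
$\CF_a$ if and only if the spread is at most $\big(\frac{2a+1}{2a-1}\big)^2$.
\item[iii)] If $1/2<a\le1$, then $(\Gamma,w)$ guarantees uniqueness for $\CF_a$ for
\emph{all} $w$ if and only if the length $\ell$ of every cycle is odd and satisfies
$a^\ell\le(1+a)(1-a)^{\ell-1}$.
\end{itemize}
\label{cor:prop}
\end{corollary}

For a triangle, the inequality in iii) reads $a\le(\sqrt5-1)/2$.
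Table \ref{tab:kappa} lists some thresholds.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$a$ & $\le0.5$ & $0.6$ & $0.75$ & $0.9$ & $0.99$ & $1$\\ \hline
$\kappa_2(a)$ & $\infty$ & $121$ & $25$ & $12.25$ & $\approx9.25$ & $9$\\ \hline
$\kappa_3(a)$ & $\infty$ & $\infty$ & $\approx230$ & $\approx16.5$ & $\approx2.9$ & $1$\\ \hline
$\kappa_4(a)$ & $\infty$ & $14641$ & $625$ & $\approx68.6$ & $\approx3.15$ & $1$\\ \hline
\end{tabular}
\smallskip
\caption{Largest cycle gains for which uniqueness is guaranteed}
\label{tab:kappa}
\end{table}

\noindent\textbf{Example 2:} Take two players and two targets, with values $(W,1)$ for $\SA$
and $(1,W)$ for $\SD$, where $W>1$. The spread is $W^2$. Each player has efficiency $bx$ on
the target that he values more and $x$ on the other. Put $K=bW$ and $u=\alpha_\SD/\alpha_\SA$.
By \eqref{eq:foc}, the odds of a breach on the two targets are $Ku$ and $u/K$, and
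\[
X_\SA=\frac{W\sigma_1+\sigma_2}{\alpha_\SA},\quad
X_\SD=\frac{\sigma_1+W\sigma_2}{\alpha_\SD},\quad
\sigma_1=\frac{Ku}{(1+Ku)^2},\quad\sigma_2=\frac{Ku}{(K+u)^2}.
\]
The equation $X_\SA=X_\SD$ becomes
\[
(u-1)\Big[(W+K^2)(u-1)^2-(K+1)\big((W-3)K-3W+1\big)u\Big]=0 .
\]
It has three positive roots if $W>3$ and $K>(3W-1)/(W-3)$. For each root, scale the prices
so that $X_\SA=X_\SD=1$. By Lemma \ref{lem:price}, the game with unit budgets and small enough
costs has three distinct NEs. For instance, one can take $W=4$ and $b=3$.

\smallskip
In this example the efficiencies vary from target to target. The two-player bound remains
sharp without that freedom, if more targets are allowed.

\begin{proposition}
Let $1/2<a\le1$ and $S>\big(\frac{2a+1}{2a-1}\big)^2$. There is a two-player game with spread
$S$ and at least two NEs in which $\SA$ has efficiency $x^a$ on every target and $\SD$ has the
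same efficiency $g\in\CF_a$ on every target.
\label{prop:common}
\end{proposition}

\noindent\textbf{Remark 2:} Rosen's test does not yield the bound $9$. Take both efficiencies equal to
the identity, and let $P$ and $Q$ be the two values of a target multiplied by the players' weights in
that test. The symmetrized Jacobian block at $(x,y)$ is negative definite only if
$16PQxy>(P-Q)^2(x-y)^2$. This fails for small $y$ unless $P=Q$, so the test applies only to spread $1$.

\section{{\bf Related Work}}
\label{sec:related}

Both breaching models and the use of shadow prices are taken from Xu and Lui \cite{xului}.
For positive costs, their uniqueness theorem is the case of Theorem \ref{thm:main} with two players
and all gains equal to $1$. General-sum security games with linear payoffs were studied by
Korzhyk et al.\ \cite{korzhyk}.

The proportion-form game is a conflict network in the sense of Franke and \"Ozt\"urk \cite{franke}.
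Xu, Zenou and Zhou \cite{xzz} used variational inequalities to prove existence and uniqueness results
for commonly valued battles. They also allow battles with more than two participants and more general
costs, which we do not treat. Deng et al.\ \cite{deng} proved existence and gave an approximation
scheme for biased pairwise lottery contests with budgets. Cortes-Corrales and Gorny \cite{ccg} allowed
heterogeneous values in bilateral conflicts and gave sufficient conditions for uniqueness. For two
players, lottery Blotto games with asymmetric values were analyzed by Kim, Kim and Kim \cite{kim}.
Li and Zheng \cite{li} treated biased power efficiencies and gave sufficient conditions for uniqueness.
It is known that such games can have several equilibria, and the special case of two players with
power efficiencies overlaps with this literature. Theorem \ref{thm:main} gives a necessary and
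sufficient condition on the values for every network of two-party targets and for the whole
class $\CF_a$.

The closest recent work is Ghosh's study of continuous best-response dynamics \cite{ghosh}. For
Lottery Blotto, he determines the budgets that give a unique and locally stable equilibrium for all
values, and he proves convergence results for similar values. We instead fix the values and let the
budgets and efficiencies vary. For networks of bilateral conflicts, his criterion for guaranteed
convergence includes equal products of stakes in the two directions of every cycle, which is gain $1$ in our
terms. Theorem \ref{thm:main} concerns uniqueness. It identifies the cycles on which gain $1$ is
needed, and the exact tolerance on all the others.

Our method combines the Gale--Nikaido theorem \cite{gn,mr} with the duality of generalized flows
\cite{amo}. Excluding multiple equilibria through the parity and the weight products of cycles is
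also an established idea for chemical reaction networks \cite{cf,bc}. The steps specific to the
present game are the sharp estimate of Lemma \ref{lem:ratio}, the evaluation in
Lemma \ref{lem:kappa}, and the matching constructions.

\section{{\bf Conclusion}}
\label{sec:conclusion}

For two-party targets and positive linear costs, we have characterized the networks and values that
guarantee a unique NE in both breaching models. In the product-form model with class $\CS$, a
parity test decides whether a cycle tolerates every gain or no gain above $1$. In the proportion-form
model with class $\CF_a$, a cycle of length $\ell$ tolerates exactly the gains up to $\kappa_\ell(a)$.
These statements concern all efficiencies, costs and budgets at once, so a particular game that
violates the conditions may still have a unique NE. We leave open the corresponding question for
targets contested by three or more players.

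\newpage
\section*{{\bf Supplement: Proofs of Lemmas and Theorems}}

The proofs follow the order of the statements. No lemma depends on Theorem \ref{thm:main}.

\subsection*{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Proof:}

\noindent\emph{Step 1: Existence.}
In the product-form model the strategy sets are compact and convex, and each utility is continuous and
is concave in its owner's strategy. Every such game has a NE \cite[Theorem 1]{rosen}.

The proportion-form utilities are discontinuous at zero, so we argue with prices. Let $\bx(\alpha)$ be
the balanced profile of Lemma \ref{lem:local}. A concave efficiency satisfies $x\le f(x)/f'(x)$, so
\eqref{eq:foc} gives $x_{ke}(\alpha)\le w_{ke}/(4\alpha_k)$. Hence there is $\bar\alpha>\max_kc_k$ such
that $X_k(\alpha)<R_k$ whenever $\alpha_k=\bar\alpha$. Map the box $\prod_k[c_k,\bar\alpha]$ to itself by
sending $\alpha_k$ to the point of $[c_k,\bar\alpha]$ nearest to $\alpha_k+X_k(\alpha)-R_k$.
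By Brouwer's theorem this map has a fixed point. No coordinate of the fixed point equals $\bar\alpha$.
So $X_k=R_k$ if $\alpha_k>c_k$, and $X_k\le R_k$ if $\alpha_k=c_k$. This is \eqref{eq:slack}, and
$\bx(\alpha)$ is a NE.

\smallskip
\noindent\emph{Step 2: Sufficiency in i).}
Let $\bx\ne\bx'$ be NEs with prices $\alpha,\alpha'$, and define $d$ by \eqref{eq:dfinite}.
By \eqref{eq:two} and Lemma \ref{lem:mono}, the hypotheses of Lemma \ref{lem:cycle} i) hold.
Let $C$ satisfy \eqref{eq:cycle}. Each factor of the product in \eqref{eq:cycle} exceeds $1$, so
$\gamma(C)>1$. By Lemma \ref{lem:sign}, the numbers $\alpha_k-\alpha'_k$ are nonzero along $C$ and change
sign exactly at the defensive steps. The number of these steps is therefore even, and $C$ violates the
condition in i).

\smallskip
\noindent\emph{Step 3: Sufficiency in ii).}
Assume the condition in ii). For $z\in\R^V$, let $Z_k(z)$ be the total $X_k$ in the profile that is
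balanced at the prices $(\exp(-z_j))_{j\in V}$. By Lemma \ref{lem:local}, $Z$ is continuously
differentiable. Suppose that the hypothesis of Theorem \ref{thm:gn} fails at some $z$ and $\theta\ne0$.
By \eqref{eq:resp}, $\sum_{e\in E_k}w_{ke}\delta_{ke}\le0$ for all $k$. By Lemma \ref{lem:local}, the
responses satisfy the other hypotheses of Lemma \ref{lem:cycle} i). Let $C$ be the resulting cycle and put
$t_i=\theta_{k_{i+1}}/\theta_{k_i}$. Then $\prod_it_i=1$, and Lemmas \ref{lem:ratio} and \ref{lem:kappa} give
\[
\gamma(C)\ \ge\ \prod_i\frac{\delta_{k_{i+1}e_i}}{-\delta_{k_ie_i}}\ >\ \prod_i\Phi(t_i)\ \ge\ \kappa_\ell(a),
\]
a contradiction. So Theorem \ref{thm:gn} applies. If two NEs had different prices, it would give a
player with $(\alpha_k-\alpha_k')(X_k-X_k')<0$, contrary to \eqref{eq:two}. Thus any two NEs have the
same prices, and they coincide by Lemma \ref{lem:mono}.

\smallskip
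\noindent\emph{Step 4: A criterion for multiplicity.}
Let $C$, $r_i$ and $\mu_i$ be as in Lemma \ref{lem:cycle} ii), and let $\theta_k\ne0$ exactly for the players
of $C$. Suppose that for each small $\varepsilon>0$ we have efficiencies and a differentiable family $\bx(\tau)$,
balanced at the prices $\exp(-\tau\theta_k)$ and positive on the targets of $C$, such that
\begin{equation}
\delta_{k_ie_i}=-\varepsilon\mu_i+o(\varepsilon),\qquad
\delta_{k_{i+1}e_i}=\varepsilon r_i\mu_i+o(\varepsilon),\qquad
\delta_{ke}=o(\varepsilon)\ \text{ for }e\notin C.
\label{eq:goal}
\end{equation}
Fix a small $\varepsilon$. By \eqref{eq:resp} and \eqref{eq:mu}, $\theta_k\dot X_k<0$ for every player of $C$.
Take $\bx=\bx(0)$ and $\bx'=\bx(\tau)$ with $\tau>0$ small. For a player of $C$, both $\alpha_k-\alpha'_k$
and $X_k-X'_k$ have the sign of $\theta_k$. All other players have $\alpha_k=\alpha_k'$.
By Lemma \ref{lem:price} iii), $\bx$ and $\bx'$ are distinct NEs for suitable costs and budgets.
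It remains to achieve \eqref{eq:goal} in each model.

\smallskip
\noindent\emph{Step 5: Necessity in i).}
Let $C$ have an even number of defensive steps and $\gamma(C)>1$. Take $r_i=1$, and take $\mu_i$ from
Lemma \ref{lem:cycle} ii). Choose $\theta_k\in\{1,-1\}$ on $C$ so that the sign changes exactly at the
defensive steps, and put $\theta_k=0$ elsewhere. On $e_i$ apply Lemma \ref{lem:tanh} with
$\nu=\varepsilon\mu_i$. Whether $k_i$ attacks or defends $e_i$, this gives
$\delta_{k_ie_i}=-\nu+O(\nu^2)$ and $\delta_{k_{i+1}e_i}=\nu+O(\nu^2)$.
On every other target take $f_{ke}(x)=\tanh(x/(2w_{ke}))$. Marginal revenues there are at most $1/2$, so
$(0,0)$ is balanced at all prices near $1$, and the responses vanish. This proves \eqref{eq:goal}.

\smallskip
\noindent\emph{Step 6: Necessity in ii).}
Let $\gamma(C)>\kappa_\ell(a)$. By Lemma \ref{lem:kappa} there are $t_i\in T_a$ with $\prod_it_i=1$ and
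$\prod_i\Phi(t_i)<\gamma(C)$. Take $r_i=\Phi(t_i)$, and take $\mu_i$ from Lemma \ref{lem:cycle} ii).
Put $\theta_{k_1}=1$ and $\theta_{k_{i+1}}=t_i\theta_{k_i}$, and put $\theta_k=0$ off $C$.

With power efficiencies we can prescribe the probabilities $p_{ke}=1-p_{le}\in(0,1)$ at unit prices.
Indeed, put $x_{ke}=aw_{ke}\sigma$ and $b_{ke}=p_{ke}/x_{ke}^a$, and do the same for $l$. The
efficiencies $b_{ke}x^a$ and $b_{le}x^a$ then produce these probabilities, and \eqref{eq:foc} holds.
Here $A_k=A_l=1/a$ and $\Delta=1/a^2$.

On $e_i$, with $k=k_i$, $l=k_{i+1}$ and $h_i=a|t_i-1|>1$, choose $p_{ke}$ so that
\[
\sigma=\frac{\varepsilon\mu_i}{a\,\theta_k^2\,(h_i-1)}
\]
and so that $m$ has the sign of $t_i-1$. Since $|m|=\sqrt{1-4\sigma}$, the number $\eta_i=am(t_i-1)$ tends to
$h_i$ as $\varepsilon\to0$. By \eqref{eq:delta},
\[
\delta_{ke}=a\sigma\theta_k^2(1-\eta_i)=-\varepsilon\mu_i+o(\varepsilon),\qquad
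\delta_{le}=a\sigma\theta_k^2\,t_i(t_i-\eta_i)=\varepsilon\Phi(t_i)\mu_i+o(\varepsilon).
\]
On every other target choose $\sigma=\varepsilon^2$. Its responses are $O(\varepsilon^2)$ by \eqref{eq:delta}.
This proves \eqref{eq:goal}. \done

\subsection*{Proof of Lemma \ref{lem:price}}

\noindent\textbf{Proof:} i) Let $\bx$ be balanced at $\alpha$ and satisfy \eqref{eq:slack}. Write
\[
U_k=\sum\nolimits_{e\in E_k}(w_{ke}p_{ke}-\alpha_kx_{ke})+(\alpha_k-c_k)X_k .
\]
No feasible deviation of $k$ increases any term on the right, so $\bx$ is a NE.

Conversely, let $\bx$ be a NE. We first show that in the proportion-form model all allocations are positive.
If $x_{le}=0<x_{ke}$, player $k$ can halve $x_{ke}$, still win $e$, and save cost. If $x_{le}=x_{ke}=0$, he
can multiply his allocations by $1-\varepsilon$ and put $\varepsilon R_k$ on $e$. This gains $w_{ke}/2$ on $e$,
while all other changes in $U_k$ tend to $0$ with $\varepsilon$. Both cases contradict equilibrium.

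In both models, $U_k$ is therefore a continuous concave function of $k$'s allocation on the nonnegative
orthant when the others play $\bx$. Since $R_k>0$, Slater's condition gives $\lambda_k\ge0$ with
$\lambda_k(R_k-X_k)=0$ such that $k$'s allocation maximizes $U_k-\lambda_kX_k$ over the orthant.
This objective is a sum over targets, so $\bx$ is balanced at the prices $\alpha_k=c_k+\lambda_k$.

ii) If $\alpha_k>\alpha_k'$, then $\alpha_k>c_k$, and so $X_k=R_k\ge X_k'$. The case $\alpha_k<\alpha_k'$ is symmetric.

iii) Put $c_k=\min(\alpha_k,\alpha_k')$. Put $R_k=\max(X_k,X_k')$ if $\alpha_k\ne\alpha_k'$, and
$R_k=\max(X_k,X_k')+1$ otherwise. If $\alpha_k\neq\alpha_k'$, then by \eqref{eq:two} player $k$ exhausts his
budget in the profile where his price is higher. Hence \eqref{eq:slack} holds for both profiles. \done

\subsection*{Proof of Lemma \ref{lem:mono}}

\noindent\textbf{Proof:} Let $k$ be the attacker. Write $(x,y)$ and $(x',y')$ for the allocations of
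$(k,l)$ on $e$, and $p$ for the breaching probability. Balancedness gives
\begin{align*}
p(x,y)-p(x',y)&\ge\alpha_k(x-x')/w_{ke}, &
p(x',y')-p(x,y')&\ge\alpha'_k(x'-x)/w_{ke},\\
p(x,y')-p(x,y)&\ge\alpha_l(y-y')/w_{le}, &
p(x',y)-p(x',y')&\ge\alpha'_l(y'-y)/w_{le}.
\end{align*}
Their sum is $0\ge-d_{ke}-d_{le}$. If $(x,y)\ne(x',y')$, one of the four inequalities is strict, provided
that the maximizers in the definition of balancedness are unique. We check this in each model.

In the product-form model, the attacker's objective is strictly concave because $f_{le}<1$. The defender's
objective is strictly concave if the attack is positive, and strictly decreasing otherwise.
In the proportion-form model, a player who faces the amount $0$ has no maximizer. So balanced allocations
are positive, and against a positive amount the objective is strictly concave.

If $\alpha=\alpha'$, all $d_{ke}$ vanish, and so $\bx=\bx'$. \done

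\subsection*{Proof of Lemma \ref{lem:cycle}}

\noindent\textbf{Proof:} i) Whenever a target $e$ with players $k,l$ has $d_{ke}<0$, we have $d_{le}>0$.
In that case draw an arc from $k$ to $l$ with weight
\[
L_e=\log\frac{w_{le}d_{le}}{-w_{ke}d_{ke}} .
\]
Each target gives at most one arc. A directed cycle is thus a cycle of $\Gamma$, and it satisfies
\eqref{eq:cycle} exactly when its total weight is at most $0$. Suppose that no such cycle exists.
Then, for small $\eta>0$, the weights $L_e-\eta$ have no negative cycle. Let $\phi_k$ be the least total
of these weights over the directed walks ending at $k$, including the empty walk. Every arc satisfies
$\phi_l<\phi_k+L_e$. With $\pi_k=\exp(-\phi_k)$, this says that
\[
\pi_kw_{ke}d_{ke}+\pi_lw_{le}d_{le}>0 .
\]
On a target without an arc both entries are nonnegative, so the same inequality holds unless both are zero.
Summing over the targets gives $\sum_k\pi_k\sum_{e\in E_k}w_{ke}d_{ke}>0$, contrary to the hypothesis.

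ii) Let $\beta=(\gamma(C)/\prod_ir_i)^{1/\ell}>1$. Put $\mu_1=1$ and
$\mu_{i+1}=\mu_i\,\beta r_i\,w_{k_{i+1}e_i}/w_{k_{i+1}e_{i+1}}$. The $\ell$ multipliers have product $1$,
so the recursion closes up around $C$. Since $\beta>1$, \eqref{eq:mu} holds. \done

\subsection*{Proof of Lemma \ref{lem:sign}}

\noindent\textbf{Proof:} Exchanging the two profiles changes neither $d$ nor the conclusion. So assume
$\alpha_k'<\alpha_k$ and $x'_{ke}<x_{ke}$. By Lemma \ref{lem:mono}, $d_{le}>0$. Hence $\alpha_l-\alpha'_l$
has the sign of $x'_{le}-x_{le}$. We use the fact that the maximizer of $f_{ke}(x)-\rho x$ is
nonincreasing in $\rho>0$.

If $k$ attacks, his allocation is this maximizer for $\rho=\alpha_k/(w_{ke}(1-f_{le}(x_{le})))$.
If $x'_{le}\le x_{le}$, then $\rho'<\rho$, which gives $x'_{ke}\ge x_{ke}$, a contradiction.
So $x'_{le}>x_{le}$ and $\alpha_l>\alpha'_l$.

If $k$ defends, then $x_{ke}>0$ forces $x_{le}>0$. His allocation is the maximizer for
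$\rho=\alpha_k/(w_{ke}f_{le}(x_{le}))$. If $x'_{le}\ge x_{le}$, then again $\rho'<\rho$, a contradiction.
So $x'_{le}<x_{le}$ and $\alpha_l<\alpha'_l$. \done

\subsection*{Proof of Lemma \ref{lem:tanh}}

\noindent\textbf{Proof:} Write $F=\tanh(b_{ke}x_{ke})$ and $G=\tanh(b_{le}x_{le})$. By concavity, positive
allocations are balanced if
\[
w_{ke}b_{ke}(1-F^2)(1-G)=\alpha_k,\qquad w_{le}b_{le}F(1-G^2)=\alpha_l .
\]
Choose $b_{ke}$ and $b_{le}$ so that $F=G=\nu$ is a solution at unit prices. Logarithmic differentiation gives
\[
\frac{2\nu}{1-\nu^2}\dot F+\frac{1}{1-\nu}\dot G=\theta_k,\qquad
-\frac1\nu\dot F+\frac{2\nu}{1-\nu^2}\dot G=\theta_l .
\]
The determinant is positive, so the implicit function theorem provides the family. Solving the system gives
$\dot F=-\nu\theta_l+O(\nu^2)$ and $\dot G=\theta_k+O(\nu)$. Finally,
\[
\dot x_{ke}=\frac{\dot F}{b_{ke}(1-\nu^2)}=w_{ke}(1-\nu)\dot F,\qquad
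\dot x_{le}=\frac{\dot G}{b_{le}(1-\nu^2)}=w_{le}\,\nu\,\dot G ,
\]
and the claim follows from \eqref{eq:resp}. \done

\subsection*{Proof of Corollary \ref{cor:product}}

\noindent\textbf{Proof:} Attackers and defenders alternate along every cycle. A cycle of length $2j$
therefore has $j$ defensive steps in either direction. For even $j$, Theorem \ref{thm:main} i) requires both
$\gamma(C)\le1$ and $1/\gamma(C)\le1$. For odd $j$ it requires nothing. \done

\subsection*{Proof of Lemma \ref{lem:local}}

\noindent\textbf{Proof:} Write $f=f_{ke}$, $g=f_{le}$, $x=x_{ke}$ and $y=x_{le}$. As in the proof of
Lemma \ref{lem:mono}, balanced allocations are positive. By concavity they are exactly the positive solutions
of the first-order conditions \eqref{eq:foc}. By Lemma \ref{lem:mono} there is at most one.

\emph{Existence.} Since $f$ is concave and strictly increasing, $f'>0$ and $f/f'$ is strictly increasing.
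It tends to $0$ at $0$ and satisfies $f(x)/f'(x)\ge x$. So $f/f'$ is a homeomorphism of $(0,\infty)$, and the
same holds for $g/g'$. For $p\in(0,1)$, let $x(p)$ and $y(p)$ solve \eqref{eq:foc} with $\sigma$ replaced by
$p(1-p)$. As $p\to0$ both tend to $0$. Then $f(x)/p=w_{ke}(1-p)f'(x)/\alpha_k$ stays bounded away from $0$,
while $g(y)/(1-p)\to0$. Thus $f(x)/p-g(y)/(1-p)$ is positive near $p=0$. By symmetry it is negative near $p=1$.
At a zero of this continuous function, $p=f(x)/(f(x)+g(y))$, so \eqref{eq:foc} holds.

\emph{Responses.} Use the coordinates $u=\log f(x)$ and $v=\log g(y)$. Then
\[
\frac{d\log(f/f')}{du}=A_k,\qquad\frac{d\log(g/g')}{dv}=A_l,\qquad
\frac{\partial\log\sigma}{\partial u}=-\frac{\partial\log\sigma}{\partial v}=m .
\]
Taking logarithms in \eqref{eq:foc} and differentiating gives
\[
\begin{bmatrix}A_k-m&m\\-m&A_l+m\end{bmatrix}
\begin{bmatrix}\dot u\\ \dot v\end{bmatrix}=
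\begin{bmatrix}\theta_k\\ \theta_l\end{bmatrix}.
\]
The determinant $\Delta$ is positive because $A_k,A_l\ge1>|m|$. By the implicit function theorem, the solution
is continuously differentiable in $\alpha$. By \eqref{eq:foc}, $\dot x=\dot uf/f'=w_{ke}\sigma\dot u/\alpha_k$.
Hence $\delta_{ke}=\sigma\theta_k\dot u$, and likewise $\delta_{le}=\sigma\theta_l\dot v$. Solving the linear
system gives \eqref{eq:delta}. Adding the two responses, we get
\[
\delta_{ke}+\delta_{le}=\frac{\sigma}{\Delta}\big((A_l+m)\theta_k^2+(A_k-m)\theta_l^2\big),
\]
which is positive unless $\theta_k=\theta_l=0$. \done

\subsection*{Proof of Lemma \ref{lem:ratio}}

\noindent\textbf{Proof:} Since $\delta_{ke}\ne0$, we have $\theta_k\ne0$. Put $\eta=am(t-1)$ and $h=a|t-1|$.
By \eqref{eq:delta},
\[
\delta_{ke}=\frac{\sigma\theta_k^2}{a\Delta}\,(aA_l-\eta),\qquad
\delta_{le}=\frac{\sigma\theta_k^2}{a\Delta}\,(aA_kt^2-\eta t).
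\]
From $\delta_{ke}<0$ and $|m|<1$ we get $1\le aA_l<\eta<h$. So $t\in T_a$, and $t<0$ or $t>2$.
In both cases $t(t-1)>0$. Also $t(t-\eta)>0$, because $\eta>0$ in the first case and $\eta<h<t$ in the second.
Using $aA_k\ge1$ and $aA_l\ge1$, we obtain
\[
\frac{\delta_{le}}{-\delta_{ke}}=\frac{aA_kt^2-\eta t}{\eta-aA_l}
\ \ge\ \frac{t(t-\eta)}{\eta-1}=\frac{t(t-1)}{\eta-1}-t
\ >\ \frac{t(t-1)}{h-1}-t=\Phi(t).
\]
\done

\subsection*{Proof of Lemma \ref{lem:kappa}}

\noindent\textbf{Proof:} Put $s_0=(1-a)/a$, so that $T_a=(-\infty,-s_0)\cup(\frac{1+a}{a},\infty)$.
The positive elements of $T_a$ exceed $1$. A tuple with product $1$ therefore has $2j$ negative entries for some
$1\le j\le\lfloor\ell/2\rfloor$.

\emph{Case 1: $a=1$.} Here $\Phi(-s)=2s+1$ for $s>0$ and $\Phi(t)=t/(t-2)$ for $t>2$. For $\ell=2$ the product is
$(2s+1)(2/s+1)=5+2(s+1/s)$, whose minimum is $9$. For $\ell\ge3$ every factor exceeds $1$. Take $\ell-2$ entries
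equal to $t$ and two entries equal to $-t^{-(\ell-2)/2}$. As $t\to\infty$, the product of the $\Phi(t_i)$ tends to $1$.

\emph{Case 2: $a<1$.} Direct substitution gives
\[
\Phi(-s)=H(s)\quad(s>s_0),\qquad
\Phi(t)=\frac{t\,((1-a)t+a)}{at-a-1}=H(qt)\quad\Big(t>\frac{1+a}{a}\Big).
\]
Moreover, $t>(1+a)/a$ is equivalent to $qt>s_0$. Fix the positions of the $2j$ negative entries. Put $s_i=-t_i$
at those positions and $s_i=qt_i$ elsewhere. The problem becomes that of minimizing $\prod_iH(s_i)$ subject to
$s_i>s_0$ and $\prod_is_i=q^{\ell-2j}$. It is feasible exactly when $q^{1-2j/\ell}>s_0$. The function
\[
\log H(\exp u)=u+\log\big((1+a)\exp u+a\big)-\log\big(a\exp u-(1-a)\big)
\]
is convex for $u>\log s_0$, because the first logarithm on the right is convex and the second is concave.
By Jensen's inequality the minimum is attained when all $s_i$ are equal. Its value is $H(q^{1-2j/\ell})^\ell$,
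and this expression is $+\infty$ in the infeasible case. Minimizing over $j$ gives \eqref{eq:kappa}. \done

\subsection*{Proof of Corollary \ref{cor:prop}}

\noindent\textbf{Proof:} i) If $a\le1/2$, then $(1-a)/a\ge1$. All arguments of $H$ in \eqref{eq:kappa} are at
most $1$, so all thresholds are infinite.

ii) With one target there is no cycle and the spread is $1$. Otherwise all cycles have length two, and the
largest gain is the spread. For $a<1$ we have $\kappa_2(a)=H(1)^2=(\frac{2a+1}{2a-1})^2$. The last expression
equals $9$ at $a=1$.

iii) The gain of a given cycle can be made arbitrarily large by the choice of $w$. So the guarantee holds for all
$w$ exactly when every cycle has an infinite threshold. For $a=1$ all thresholds are finite, and the stated
inequality is false. Let $1/2<a<1$. For even $\ell$, $\kappa_\ell(a)\le H(1)^\ell<\infty$. For odd $\ell$, the
largest argument of $H$ in \eqref{eq:kappa} is $q^{1/\ell}$. So the threshold is infinite exactly when
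$q^{1/\ell}\le(1-a)/a$, which is the stated inequality. \done

\subsection*{Proof of Proposition \ref{prop:common}}

\noindent\textbf{Proof:} Apply Theorem \ref{thm:main} ii) to two targets with spread $S$. It gives power
efficiencies and two distinct positive profiles $(x_i,y_i)_{i=1,2}$ and $(x_i',y_i')_{i=1,2}$, balanced at prices
$\alpha$ and $\alpha'$, that satisfy \eqref{eq:two}. Dividing both efficiencies on a target by the same constant
does not change the game. So we may assume that they are $x^a$ and $(b_iy)^a$ on target $i$, with $b_1\le b_2$.

Let $M=\max(y_2,y_2')$. Choose a smooth function $\psi$ with $\psi(0)=0$ whose derivative is nonincreasing, equals
$b_2$ on $[0,M]$ and equals $b_1$ on $[2M,\infty)$. Then $\psi(y)=b_1(y+\zeta)$ on $[2M,\infty)$ for some
$\zeta\ge0$. For an integer $n\ge1$, put $g(y)=(\psi(ny)/n)^a$. This function belongs to $\CF_a$, and
\[
g(y)=(b_2y)^a\quad(y\le M/n),\qquad g(y)=\big(b_1(y+\zeta/n)\big)^a\quad(y\ge2M/n).
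\]
Take $n$ so large that $\min(y_1,y_1')-\zeta/n>2M/n$. Replace target $2$ by $n$ copies, each with both values
divided by $n$. The spread is unchanged. Use the efficiencies $x^a$ and $g$ on all $n+1$ targets.

Allocate $(x_1,\,y_1-\zeta/n)$ to target $1$ and $(x_2/n,\,y_2/n)$ to each copy. The breaching probabilities are
the same as before, and \eqref{eq:foc} holds at $\alpha$. Treat the primed profile in the same way. The attacker's
totals are unchanged, and both totals of the defender decrease by $\zeta/n$. So the two new profiles are distinct
and still satisfy \eqref{eq:two}. By Lemma \ref{lem:price} iii), both are NEs for suitable costs and budgets. \done

\end{document}
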